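# Minimax Theory of Continual Learning Against Data Poisoning Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

A continual learning (CL) system trains on tasks that it will not see again, so poison is hard to remove once absorbed. Hu and Duan (2026) showed that regularization-based CL can fail when a linear fraction of the $T$ tasks is poisoned, and proposed a defense with excess risk $O(K^2/T)$ against $K$ unbounded attacks. In this paper, we determine the minimax rate of continual linear regression for every number of attacks $K$, every budget $M$, both poisoning patterns, and every informative task sequence. The lower bounds hold for all learners, and one-pass regularization-based learners attain them. Our main tool is a variance-reserve verification defense. In dimension $p$ it has risk $O((p+K)/T)$, does not need to know $K$, and tolerates poisoned features as well as labels. We also prove that infrequent unbounded attacks and frequent non-shifted attacks can be resisted together exactly when $(K+1)(M+1)=o(T)$. Finally, we find the exact leading constant for frequent non-shifted attacks without assuming commuting Hessians.

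## 1. Introduction

Regularization-based methods such as EWC (Kirkpatrick et al., 2017) learn a sequence of tasks by penalizing movement away from the previous model. Their behavior on clean data is well understood for linear regression (Evron et al., 2022; Zhao et al., 2024).

Hu and Duan (2026) began the corresponding theory under data poisoning, classifying attacks by frequency, magnitude and pattern. Their Theorem 3.1 gives a scalar instance on which regularization fails against frequent attacks that are shifted or unbounded. Their Theorem 4.4 bounds the risk of task-to-task (T2T) verification by $O(K^2/(\epsilon T))$, where $\epsilon$ is a false-alarm level. Their Theorem 5.3 treats frequent, bounded, non-shifted attacks on a stationary instance with commuting Hessians. Under finite-variance noise, these results leave unbounded attacks with $\sqrt T\lesssim K\ll T$ undecided, and they do not identify the optimal rates.

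Robust statistics covers parts of this problem. For mean estimation with all samples in memory, the optimal squared error is of order $(p+K)/T$ (Diakonikolas et al., 2020; Lugosi and Mendelson, 2021). Diakonikolas et al. (2022) obtain dimension-free robustness in one pass, but their contaminated stream is i.i.d. Chen et al. (2021) and Charisopoulos et al. (2023) allow general designs, with labels corrupted at random times. The one-pass estimators of He et al. (2022) and Tani and Futami (2026) allow general designs and adversarial timing, but their guarantees depend on the total magnitude of the corruption. CL requires handling changing and rank-deficient tasks, adversarial timing, and unbounded magnitude together.

**Table 1.** Excess risk under poisoning. The noise level, parameter radius and informativeness are fixed, and our rates are capped at a constant.

| Attack | Hu and Duan (2026) | Minimax rate (Thm. 3.1) |
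|---|---|---|
| Shifted | Failure for $K=\Theta(T)$; $O(pK^2/(\epsilon T))$ on identity designs | $\frac pT+\min\{\frac KT,\frac{K^2M}{T^2}\}$ |
| Non-shifted | Failure for $K=\Theta(T)$, $M=\Omega(T)$; asymptotic bound on a stationary instance | $\frac pT+\min\{\frac KT,\frac{KM}{T^2}\}$ |
| Mixed | Not treated | $\frac{p+(M+1)(K+1)}{T}$ |

Two questions guide this paper:

*(i) Where exactly is the boundary between defensible and indefensible attacks, and what is the best rate inside it?*

*(ii) Can a regularization-based learner that stores no past task attain that rate?*

We make the following contributions.

- *Sharp limits for all attacks and all learners*: Section 3 establishes the rates in Table 1. It also shows that two attack classes can each be defensible although no single learner resists both.
- *Variance-reserve verification against unbounded and mixed attacks*: Section 4 reduces the attack term from $pK^2/T$ to the optimal $K/T$. This extends convergence from $K=o(\sqrt T)$ to all $K=o(T)$.
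- *Exact value against frequent, bounded and non-shifted attacks*: Section 5 finds the leading constant of the full-horizon game for arbitrary informative designs.

## 2. System Model and Problem Formulation

We describe the tasks first and then the adversary. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|x\|_H^2=x^\top Hx$, and $c,C$ are positive universal constants.

### 2.1. Continual Learning Model

Task $t\in[T]$ has features $X_t\in\mathbb R^{n_t\times p}$ and labels $y_t\in\mathbb R^{n_t}$. Let $G_t=X_t^\top X_t$, and let $\mathcal F_t$ be the history up to the end of task $t$.

**Assumption 2.1.** The clean labels are $y_t=X_tw^*+\varepsilon_t$, where, for some $\sigma,W>0$,
$$\|w^*\|^2\le W,\qquad \mathbb E[\varepsilon_t\mid\mathcal F_{t-1}]=0,\qquad \mathbb E[\varepsilon_t\varepsilon_t^\top\mid\mathcal F_{t-1}]\preceq\sigma^2I .$$
The designs are deterministic and *informative*: $G_t\preceq I$ and $\sum_{t=1}^TG_t\succeq NI$, where $N=\mu T$ and $\mu\in(0,1]$.

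After vectorizing and rescaling, this contains the multi-output setting of Hu and Duan's Theorem 4.4. The $G_t$ may be singular and need not commute. A direction may stay unobserved until late in the sequence.

The excess risk is $\mathcal R(w)=\mathbb E\|w-w^*\|^2$. Given the possibly poisoned task $(\tilde X_t,\tilde y_t)$, a regularization-based learner computes
$$w_t=\arg\min_w\Big\{\frac1{2n_t}\|\tilde y_t-\tilde X_tw\|^2+\frac12\|w-w_{t-1}\|_{H_t}^2\Big\},\qquad w_0=0. \tag{1}$$
As in T2T, the choice $H_t=\infty$ rejects the task. Put
$$\tilde G_t=\tilde X_t^\top\tilde X_t,\qquad \lambda=\sigma^2/W,\qquad V=\lambda I+\sum_{t=1}^TG_t .$$
EWC uses $H_t=(\lambda I+\sum_{s<t}\tilde G_s)/n_t$. Our regularization-based learners report the projection $\hat w_T$ of $w_T$ onto the ball $\{\|w\|^2\le W\}$. Projection never increases the error, and it gives $\|\hat w_T-w^*\|\le2\sqrt W$.

### 2.2. Data Poisoning Attack Model

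The adversary may know $w^*$, the learner and all designs. Its information $\mathcal I_t$ at time $t$ includes the current clean task, with $\mathcal F_{t-1}\subseteq\mathcal I_t\subseteq\mathcal F_t$. Everything it does at time $t$ is $\mathcal F_t$-measurable. Let $K\in\{0,\dots,T\}$.

**Definition 2.2.** *Shifted attacks* $\mathsf{Sh}(K,M)$: using $\mathcal I_t$, the adversary decides whether to attack task $t$, and it attacks at most $K$ tasks. It adds to $y_t$ a vector $\eta_t$ that vanishes on unattacked tasks and satisfies $\mathbb E[\|\eta_t\|^2\mid\mathcal I_t]\le M$. We allow $M=\infty$.

**Definition 2.3.** *Non-shifted attacks* $\mathsf{Ns}(K,M)$: the attacks in $\mathsf{Sh}(K,M)$ with $\mathbb E[\eta_t\mid\mathcal I_t]=0$.

**Definition 2.4.** *Mixed attacks* $\mathsf{Mix}(K,M)$, for $M<\infty$: the adversary runs an attack in $\mathsf{Ns}(T,M)$. In addition, on a set $\mathcal K$ of at most $K$ tasks chosen online, it replaces the features and labels by arbitrary values.

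In particular, $\mathsf{Ns}(K,M)\subseteq\mathsf{Sh}(K,M)\subseteq\mathsf{Mix}(K,0)$.

Fix the designs and an attack class $\mathsf C$. The minimax risk $\mathfrak R(\mathsf C)$ is the infimum over learners of the worst excess risk over $w^*$, the noise and the attacks in $\mathsf C$. The infimum includes learners that store all data and know the clean designs in advance.

## 3. Sharp Limits for Defending Against Data Poisoning in CL

With the convention $0\cdot\infty=0$, define
$$\rho_{\mathsf{Sh}}=\frac{\sigma^2p}T+\min\Big\{\frac{\sigma^2K}T,\frac{K^2M}{T^2}\Big\},\qquad
\rho_{\mathsf{Ns}}=\frac{\sigma^2p}T+\min\Big\{\frac{\sigma^2K}T,\frac{KM}{T^2}\Big\},$$
$$\rho_{\mathsf{Mix}}=\frac{\sigma^2p+(\sigma^2+M)(K+1)}T .$$

**Theorem 3.1.** *For every design sequence satisfying Assumption 2.1, all $K,M$, and each $\mathsf C\in\{\mathsf{Sh},\mathsf{Ns},\mathsf{Mix}\}$,*
$$c\min\{W,\rho_{\mathsf C}\}\ \le\ \mathfrak R(\mathsf C(K,M))\ \le\ \frac C{\mu^2}\min\Big\{W,\ \rho_{\mathsf C}+\frac{W\rho_{\mathsf C}^2}{\sigma^4}\Big\}.$$
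*The upper bound is attained by EWC or by Algorithm 1 below. Both use update (1), store $O(p^2)$ numbers between tasks, and need no knowledge of future designs.*

The minimax risk is therefore of order $\min\{W,\rho_{\mathsf C}\}$ uniformly in $p,K,M,T$, with constants depending only on $\mu$ and $W/\sigma^2$. Once $\rho_{\mathsf C}\le\sigma^4/W$, the constants depend only on $\mu$. The boundary of defensibility follows immediately.

**Corollary 3.2.** *Fix $p,\sigma,W,\mu$, and let $K,M$ depend on $T$. The minimax risk tends to zero if and only if:*

*(a) $K\min\{1,\sqrt M\}=o(T)$, for shifted attacks;*

*(b) $K\min\{T,M\}=o(T^2)$, for non-shifted attacks;*

*(c) $(K+1)(M+1)=o(T)$, for mixed attacks.*

Both failure cases of Hu and Duan's Theorem 3.1 are special cases of (a) and (b). They now hold on every informative design sequence and against every learner, including replay-based ones.

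The product $KM$ in (c) appears even if the adversary uses only one of the two attack types, provided that the learner does not know which.

**Theorem 3.3.** *For every design sequence satisfying Assumption 2.1 and every $M<\infty$, each learner has worst-case risk at least $\frac3{64}\min\{W,KM/T\}$ over $\mathsf{Sh}(K,\infty)\cup\mathsf{Ns}(T,M)$.*

For example, take $K=M=\lceil\sqrt T\rceil$. Each class alone has minimax risk of order $T^{-1/2}$, yet no learner converges against both. Some knowledge of the attack class is thus necessary to attain the rates in Theorem 3.1.

Appendix A proves both theorems. The lower bounds start from the standard device of making outliers resemble rare spikes of noise. A non-shifted adversary imitates such a shift by offsetting its mean with a large jump that will probably never occur. This multiplies the required budget by about $K$, which explains the gap between $K^2M$ and $KM$.

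## 4. Variance-Reserve Verification Defense Against Unbounded and Mixed Attacks

We now construct the defense behind the upper bounds. Throughout this section the attack lies in $\mathsf{Mix}(K,M)$, and $\nu=\sigma^2+M$. The case $M=0$ already covers $K$ attacks of unlimited magnitude.

### 4.1. Design of Variance-Reserve Verification Defense

A detection rule faces two difficulties. A fixed threshold lets the adversary push just below it, in the same direction, $K$ times. Also, a residual measured at the current model may be large because of earlier poison, even when the new task is clean.

For the first difficulty, we keep a positive definite *reserve* $B_t$. Each task deposits its Hessian, and each accepted task withdraws a multiple of the outer product of its gradient. A task is rejected if its withdrawal would take more than half of the reserve in some direction. Repeated pushes in one direction therefore tighten the test in that direction.

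For the second, we evaluate the gradient at the feasible parameter most favorable to the task. A clean task then scores no worse than it would at the unknown $w^*$, whatever the current model is.

**Algorithm 1: Variance-Reserve Verification**

Input: $\sigma^2,W,\nu$ and an initial reserve $\tau>0$. Set $w_0=0$, $\hat V_0=\lambda I$ and $B_0=\tau I$. For $t=1,\dots,T$:

1. If $\|\tilde G_t\|>1$, reset $\tilde X_t$ and $\tilde G_t$ to zero.
2. Set $\bar B_t=B_{t-1}+\tilde G_t$.
3. Compute
$$v_t\in\arg\min_{\|v\|^2\le W}\|\tilde X_t^\top(\tilde y_t-\tilde X_tv)\|_{\bar B_t^{-1}},\qquad g_t=\tilde X_t^\top(\tilde y_t-\tilde X_tv_t),\qquad d_t=\frac{\|g_t\|^2_{\bar B_t^{-1}}}{4\nu}.$$
4. If $d_t\le\frac12$, *accept*: apply (1) with $H_t=\hat V_{t-1}/n_t$, and set $\hat V_t=\hat V_{t-1}+\tilde G_t$ and $B_t=\bar B_t-g_tg_t^\top/(4\nu)$.
5. Otherwise, *reject*: set $w_t=w_{t-1}$, $\hat V_t=\hat V_{t-1}$ and $B_t=\bar B_t$.

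Output the projected model $\hat w_T$.

Step 3 is a least-squares problem over a ball, and $g_t$ is the same for all its minimizers. The default choice $\tau=T$ requires neither $K$ nor $\mu$.

The closest idea known to us is due to Charikar et al. (2017). They adapt the barrier method of Batson et al. (2012) to show that an i.i.d. sample contains a large subset with bounded second moment about its true mean. Here the selection must be made online, with an unknown center, changing designs and adversarial inputs. We also use the standard log-determinant bound on sums of leverage scores (see, e.g., Abbasi-Yadkori et al., 2011).

Let $\mathcal A$ be the set of accepted tasks, and let $A_t=\tau I+\sum_{s\le t}\tilde G_s$. The first lemma limits what can pass the test.

**Lemma 4.1.** *For every input sequence, $0\prec B_t\preceq A_t$ for all $t$, and $\sum_{t\in\mathcal A}g_tg_t^\top\preceq4\nu A_T$.*

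### 4.2. Theoretical Analysis of Variance-Reserve Verification Defense

The adversary might instead drain the reserve so that many later clean tasks are rejected. The next lemma shows that each replacement accounts for only a constant number of lost tasks. Let $\mathcal S=\mathcal K\cup([T]\setminus\mathcal A)$ be the set of replaced or rejected tasks, and define
$$D=4K+\frac{\sigma^2}\nu\log\det\Big(I+\frac1\tau\sum_{t=1}^TG_t\Big)+\frac{MT}{\nu\tau}. \tag{2}$$

**Lemma 4.2.** *Under Assumption 2.1, $\mathbb E|\mathcal S|\le D$, and $\mathbb P(|\mathcal S|>D+x)\le e^{-x}$ for all $x\ge0$.*

**Theorem 4.3.** *Under Assumption 2.1, for every $\tau>0$ and every attack in $\mathsf{Mix}(K,M)$, Algorithm 1 satisfies*
$$\sqrt{\mathcal R(\hat w_T)}\le\sqrt{\sigma^2\operatorname{tr}V^{-1}+\frac{MT}{N^2}}+\sqrt{\frac{\nu D}N}+\frac{2\sqrt{\nu K(2N+\tau)}}N+\frac{2\sqrt W(D+K+2)}N. \tag{3}$$
*In particular, for $M=0$ and $\tau=T$,*
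$$\mathcal R(\hat w_T)\le\frac C{\mu^2}\Big(\frac{\sigma^2(p+K)}T+\frac{W(p+K)^2}{T^2}\Big). \tag{4}$$

The proofs are in Appendix B. The first term of (3) is the bound for EWC when no task is replaced. The second is the bias from losing tasks selectively, and the third is the effect of accepted poison. The last term is of second order in $(p+K)/T$.

We compare this with T2T in three respects, taking $M=0$.

*Rate.* For $G_t=I$, the attack term in Hu and Duan's Theorem 4.4 is of order $\sigma^2pK^2/(\epsilon T)$. The leading attack term in (4) is $\sigma^2K/T$, which is optimal by Theorem 3.1.

*False alarms.* With $\tau=pT/\epsilon$, Lemma 4.2 shows that an attack-free run rejects nothing with probability at least $1-\epsilon$. For fixed $p,\sigma,W,\mu$, bound (3) then gives risk $O((K+1)/(\epsilon T))$, which is still linear in $K$.

*Adversary.* The T2T proof considers attacks that must evade detection for every possible next design. That restriction matters. If $X_t$ alternates between $(1,0)$ and $(0,1)$, both projection matrices in the T2T score vanish. No task is then flagged, and one attack can cause an arbitrarily large error. Theorem 4.3 covers this sequence, even when the adversary knows it in advance.

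## 5. Exact Value Against Frequent, Bounded, and Non-shifted Attacks

For $\mathsf{Ns}(T,M)$ with $M<\infty$, we can also identify the leading constant. Define
$$J(\Gamma)=\sum_{t=1}^TX_t^\top(\sigma^2I+\Gamma_t)^{-1}X_t,\qquad \Phi_T=\max_{\Gamma_t\succeq0,\ \operatorname{tr}\Gamma_t\le M}\operatorname{tr}J(\Gamma)^{-1}.$$

**Theorem 5.1.** *Under Assumption 2.1,*
$$\frac{\Phi_T}{1+\pi^2p\,\Phi_T/W}\le\mathfrak R(\mathsf{Ns}(T,M))\le\Phi_T\le\frac{(\sigma^2+M)p}N .$$
*If $p,\sigma,W,M$ are fixed and $G_t\to G\succ0$, then*
$$\lim_{T\to\infty}T\,\mathfrak R(\mathsf{Ns}(T,M))=\sigma^2\operatorname{tr}G^{-1}+\frac M{\lambda_{\min}(G)},$$
*and EWC attains this limit.*

The proof, in Appendix C, combines the classical least-favorable-covariance argument (see Verdú and Poor, 1984) with the van Trees inequality. The estimator we use to attain $\Phi_T$ in general needs the designs in advance, whereas EWC does not. The second statement clarifies the comparison in Hu and Duan's Theorem 5.3. When the Hessians converge to a positive definite limit, no defense improves on the worst-case leading constant of EWC.

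## 6. Conclusion

We determined the minimax rates of continual linear regression under shifted, non-shifted and mixed poisoning, and attained them with regularization-based updates. The results concern linear models with finite-variance noise, and lighter tails may permit faster rates. We have not optimized the dependence on $\mu$. It also remains open whether a learner with $O(p^2)$ memory can avoid the second-order term in $W$ on all informative sequences.

## Appendix A. Missing Details from Section 3

### A.1. Proof of Theorem 3.3 and the Lower Bounds in Theorem 3.1

We use two standard tools.

*Van Trees inequality* (Van Trees, 1968; Gill and Levit, 1995). Let $y\sim\mathcal N(Fw,\Sigma)$ with $w\in\mathbb R^d$ and $\Sigma\succ0$. Give the coordinates of $w$ independent priors with density $a^{-1}\cos^2(\pi x/(2a))$ on $[-a,a]$. Then every estimator has Bayes squared error at least $\operatorname{tr}(F^\top\Sigma^{-1}F+\pi^2a^{-2}I)^{-1}$. Taking $a^2=W/d$ gives
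$$\sup_{\|w\|^2\le W}\mathbb E\|\hat w-w\|^2\ge\operatorname{tr}\Big(F^\top\Sigma^{-1}F+\frac{\pi^2d}WI\Big)^{-1}. \tag{5}$$

*Two-point bound.* Suppose two instances have parameters at distance $h$, and can be coupled so that the received data agree with probability at least $\beta$. Give the learner the same randomness in both. When the data agree, its two squared errors sum to at least $h^2/2$. Hence one of the two risks is at least $\beta h^2/4$.

**Step 0: reduction to identity designs.** Let $y_t'=w^*+\varepsilon_t'+\eta_t'$ be a label-poisoned instance with identity designs. Then $X_ty_t'$ is an instance with design $X_t$, noise $X_t\varepsilon_t'$ and attack $X_t\eta_t'$. Since $\|X_t\|\le1$, this noise satisfies Assumption 2.1 and this attack stays in the same class. Any learner for $(X_t)$ thus yields a learner for identity designs whose worst-case risk against label attacks is no larger.

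All attacks below change labels only, so we may assume $X_t=I_p$. Unless specified otherwise, parameter coordinates are zero and noise coordinates are independent $\mathcal N(0,\sigma^2)$. Attacks act on the first coordinate.

**Step 1: Gaussian instances.** With no attack, (5) for $d=p$ gives risk at least
$$\frac p{T/\sigma^2+\pi^2p/W}\ge c\min\Big\{W,\frac{\sigma^2p}T\Big\}.$$
Adding independent $\mathcal N(0,M)$ perturbations to every task is an attack in $\mathsf{Ns}(T,M)$. For this attack, (5) with $d=1$ gives risk at least $c\min\{W,(\sigma^2+M)/T\}$.

The remaining steps are needed only for $K\ge1$. Let $q=K/(4T)$, and let $b_t,b_t'$ be independent Bernoulli$(q)$ variables. By Markov's inequality, each of $\sum_tb_t$ and $\sum_tb_t'$ exceeds $K$ with probability at most $1/4$.

**Step 2: shifted attacks.** Set $\Delta^2=\min\{M,\sigma^2/q,W/q^2\}$. Draw $\omega_t\sim\mathcal N(0,\sigma^2-q(1-q)\Delta^2)$ independently. Define two instances on the first coordinate.

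- The parameter is $q\Delta$ and the noise is $\omega_t+\Delta(b_t-q)$. The adversary adds $-\Delta$ on the first $K$ tasks with $b_t'=1$.
- The parameter is $-q\Delta$ and the noise is $\omega_t-\Delta(b_t'-q)$. The adversary adds $\Delta$ on the first $K$ tasks with $b_t=1$.

In each instance the noise is i.i.d. with mean zero and variance $\sigma^2$, and the attack lies in $\mathsf{Sh}(K,M)$. With probability at least $1/2$, both sums are at most $K$. Both instances then produce $\omega_t+\Delta(b_t-b_t')$ for all $t$. The two-point bound gives risk at least
$$\frac{q^2\Delta^2}2=\frac12\min\Big\{\frac{K^2M}{16T^2},\frac{\sigma^2K}{4T},W\Big\}.$$

**Step 3: non-shifted attacks.** Repeat Step 2 with $\Delta^2=\min\{M/(2K),\sigma^2/q,W/q^2\}$. Multiply the $j$-th perturbation by an independent variable $\chi_j$, drawn after the decision to attack. It equals $1$ with probability $1-\frac1{2K}$ and $-(2K-1)$ otherwise. Then $\mathbb E\chi_j=0$ and $\mathbb E\chi_j^2=2K-1$, so both attacks lie in $\mathsf{Ns}(K,M)$.

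Couple the instances with the same $\chi_1,\dots,\chi_K$. All of them equal $1$ with probability at least $1/2$, independently of the other variables. The data therefore agree with probability at least $1/4$, and the risk is at least
$$\frac{q^2\Delta^2}4=\frac14\min\Big\{\frac{KM}{32T^2},\frac{\sigma^2K}{4T},W\Big\}.$$

**Step 4: unknown attack type.** Set $\Delta^2=\min\{M/q,W/q^2\}$, and use the same Gaussian noise in two instances.

- The parameter is $q\Delta$, and the adversary adds $\Delta(b_t-q)$ to every task, drawing $b_t$ afresh. This attack lies in $\mathsf{Ns}(T,M)$.
- The parameter is $0$, and the adversary adds $\Delta$ on the first $K$ tasks with $b_t=1$. This attack lies in $\mathsf{Sh}(K,\infty)$.

The data agree with probability at least $3/4$. One of the risks is thus at least $\frac3{16}\min\{qM,W\}$, which proves Theorem 3.3.

**Step 5: combining the bounds.** For $a_i\ge0$ we have $\min\{W,\sum_ia_i\}\le\sum_i\min\{W,a_i\}$. Steps 1 and 2 therefore give the lower bound for $\mathsf{Sh}$, and Steps 1 and 3 give it for $\mathsf{Ns}$. The class $\mathsf{Mix}(K,M)$ contains $\mathsf{Sh}(K,\infty)$ and $\mathsf{Ns}(T,M)$, and
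$$\rho_{\mathsf{Mix}}=\frac{\sigma^2p}T+\frac{\sigma^2+M}T+\frac{\sigma^2K}T+\frac{KM}T .$$
Step 1 covers the first two terms, Step 2 with infinite budget covers the third, and Step 4 covers the fourth. ∎

### A.2. Proof of the Upper Bounds in Theorem 3.1

Projection gives risk at most $4W$, so it suffices to prove the bounds involving $\rho_{\mathsf C}$.

**Bounds for EWC.** Under label poisoning, EWC satisfies
$$V(w_T-w^*)=-\lambda w^*+\sum_t\xi_t,\qquad \xi_t=X_t^\top(\varepsilon_t+\eta_t).$$
For a non-shifted attack with finite budget, the $\xi_t$ are martingale differences. Also $\mathbb E[\varepsilon_t\eta_t^\top\mid\mathcal F_{t-1}]=0$, because $\varepsilon_t$ is $\mathcal I_t$-measurable. Using $\lambda^2\|V^{-1}w^*\|^2\le\sigma^2\lambda\operatorname{tr}V^{-2}$, we obtain
$$\lambda^2\|V^{-1}w^*\|^2+\sum_t\mathbb E\|V^{-1}\xi_t\|^2\le\sigma^2\operatorname{tr}V^{-1}+\sum_t\|V^{-1}G_tV^{-1}\|\,\mathbb E\|\eta_t\|^2. \tag{6}$$
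The left side equals $\mathcal R(w_T)$.

In both $\mathsf{Sh}(K,M)$ and $\mathsf{Ns}(K,M)$, conditioning on $\mathcal I_t$ gives $\sum_t\mathbb E\|\eta_t\|^2\le KM$. Hence, against $\mathsf{Ns}(K,M)$,
$$\mathcal R(w_T)\le\frac{\sigma^2p}N+\frac{KM}{N^2}.$$
Against $\mathsf{Sh}(K,M)$, Cauchy–Schwarz gives $\|\sum_tX_t^\top\eta_t\|^2\le K\sum_t\|\eta_t\|^2$. Combining this with the attack-free case of (6) gives
$$\mathcal R(w_T)\le\frac{2\sigma^2p}N+\frac{2K^2M}{N^2}.$$

**Bounds for Algorithm 1.** Apply Theorem 4.3 with $\tau=T$, and write $\rho=\rho_{\mathsf{Mix}}$. From (2),
$$\nu D\le4\nu K+\sigma^2p+M\le4T\rho,\qquad D+K+2\le6T\rho/\nu .$$
The squares of the four terms in (3) are then at most $\rho/\mu^2$, $4\rho/\mu$, $12\rho/\mu^2$ and $144W\rho^2/(\mu^2\nu^2)$. Since $\nu\ge\sigma^2$, this proves the bound for $\mathsf{Mix}$, and also (4).

**Choice of learner.** For $\mathsf C\in\{\mathsf{Sh},\mathsf{Ns}\}$, use EWC if the second entry attains the minimum in $\rho_{\mathsf C}$. Otherwise $\rho_{\mathsf C}=\sigma^2(p+K)/T$. In that case use Algorithm 1 with $\nu=\sigma^2$ and apply (4), which is valid because both classes lie in $\mathsf{Mix}(K,0)$. ∎

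## Appendix B. Missing Details from Section 4

After step 1 of the algorithm, $\tilde G_t\preceq I$ for all $t$. That step never changes a task outside $\mathcal K$.

Let $\eta_t$ be the non-shifted part of the attack. For every $t$, whether or not the task is replaced, define
$$\zeta_t=\varepsilon_t+\eta_t,\qquad \xi_t=X_t^\top\zeta_t,\qquad \Sigma_t=\mathbb E[\xi_t\xi_t^\top\mid\mathcal F_{t-1}].$$
The matrix $\Gamma_t=\mathbb E[\eta_t\eta_t^\top\mid\mathcal F_{t-1}]$ has trace at most $M$, and the cross terms between $\varepsilon_t$ and $\eta_t$ vanish. Thus
$$\mathbb E[\zeta_t\mid\mathcal F_{t-1}]=0,\qquad \mathbb E[\zeta_t\zeta_t^\top\mid\mathcal F_{t-1}]\preceq\nu I,\qquad \Sigma_t\preceq\sigma^2G_t+X_t^\top\Gamma_tX_t\preceq\nu G_t. \tag{7}$$

### B.1. Proof of Lemma 4.1

Suppose $B_{t-1}\succ0$, so that $\bar B_t\succ0$. Cauchy–Schwarz gives $g_tg_t^\top/(4\nu)\preceq d_t\bar B_t$. An accepted task therefore leaves $B_t\succeq\bar B_t/2\succ0$, and a rejected task leaves $B_t=\bar B_t\succ0$. The remaining claims follow from the identity
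$$A_t-B_t=\frac1{4\nu}\sum_{s\in\mathcal A,\,s\le t}g_sg_s^\top. \qquad ∎$$

### B.2. Proof of Lemma 4.2

We measure how depleted the reserve is by
$$\Psi_t=\log\det A_t-\log\det B_t .$$
Then $\Psi_0=0$, and $\Psi_t\ge0$ by Lemma 4.1. We first quantify how a deposit reduces depletion.

**Lemma B.1.** *If $0\prec B\preceq A$ and $G\succeq0$, then*
$$\log\frac{\det A}{\det B}-\log\frac{\det(A+G)}{\det(B+G)}\ \ge\ \operatorname{tr}\big([(B+G)^{-1}-(A+G)^{-1}]G\big)\ \ge\ 0 .$$

*Proof.* Let $P=G^{1/2}B^{-1}G^{1/2}$ and $Q=G^{1/2}A^{-1}G^{1/2}$, so that $P\succeq Q\succeq0$. The left side equals $\log\det(I+P)-\log\det(I+Q)$. By the Woodbury identity, the middle expression equals $\operatorname{tr}(P(I+P)^{-1})-\operatorname{tr}(Q(I+Q)^{-1})$.

Their difference is $\operatorname{tr}f(P)-\operatorname{tr}f(Q)$, where $f(x)=\log(1+x)-x/(1+x)$. This is nonnegative, because $f$ is nondecreasing on $[0,\infty)$ and the ordered eigenvalues of $P$ dominate those of $Q$. The last inequality holds because $(B+G)^{-1}\succeq(A+G)^{-1}$. ∎

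Put $E_t=\bar B_t^{-1}-A_t^{-1}\succeq0$. An accepted task has $\det B_t=(1-d_t)\det\bar B_t$, and $-\log(1-d)\le2d$ on $[0,\frac12]$. Lemma B.1 therefore gives
$$\Psi_t-\Psi_{t-1}\le-\operatorname{tr}(E_t\tilde G_t)+2d_t\mathbf 1\{t\in\mathcal A\}. \tag{8}$$
For every $t$, define
$$z_t=\min\Big\{1,\frac{\xi_t^\top(B_{t-1}+G_t)^{-1}\xi_t}{2\nu}\Big\},\qquad m_t=\mathbb E[z_t\mid\mathcal F_{t-1}].$$
These quantities use the task before any replacement, so we never condition on the adversary's decision. Since $B_{t-1}$ is $\mathcal F_{t-1}$-measurable,
$$2m_t\le\nu^{-1}\operatorname{tr}\big((B_{t-1}+G_t)^{-1}\Sigma_t\big). \tag{9}$$
The following two cases are pathwise statements.

*Case $t\notin\mathcal K$.* Here $\bar B_t=B_{t-1}+G_t$. Since $w^*$ is feasible in step 3, $2d_t\le\xi_t^\top\bar B_t^{-1}\xi_t/(2\nu)$. Acceptance thus implies $2d_t\le z_t$, and rejection implies $z_t=1$. In either event,
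$$2d_t\mathbf 1\{t\in\mathcal A\}+\mathbf 1\{t\in\mathcal S\}\le z_t .$$
Write $\bar B_t^{-1}=E_t+A_t^{-1}$ in (9). By (7) and $A_t\succeq\tau I$,
$$2m_t\le\operatorname{tr}(E_tG_t)+\frac{\sigma^2}\nu\operatorname{tr}(A_t^{-1}G_t)+\frac M{\nu\tau}.$$
Combining these two inequalities with (8) gives
$$\Psi_t-\Psi_{t-1}+\mathbf 1\{t\in\mathcal S\}\le z_t-2m_t+\frac{\sigma^2}\nu\operatorname{tr}(A_t^{-1}G_t)+\frac M{\nu\tau}. \tag{10}$$

*Case $t\in\mathcal K$.* By (8), $\Psi_t-\Psi_{t-1}\le1$. Since $z_t-2m_t\ge-2$,
$$\Psi_t-\Psi_{t-1}+\mathbf 1\{t\in\mathcal S\}\le z_t-2m_t+4. \tag{11}$$

To sum the traces in (10), let $A_t'=\tau I+\sum_{s\le t,\,s\notin\mathcal K}G_s\preceq A_t$. For $t\notin\mathcal K$, concavity of $\log\det$ gives
$$\operatorname{tr}(A_t^{-1}G_t)\le\operatorname{tr}\big((A_t')^{-1}G_t\big)\le\log\det A_t'-\log\det A_{t-1}' .$$
These terms telescope to at most $\log\det(I+\tau^{-1}\sum_tG_t)$. Summing (10) and (11), and using $\Psi_T\ge0=\Psi_0$, we find
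$$|\mathcal S|\le D+U,\qquad U=\sum_{t=1}^T(z_t-2m_t).$$
The first claim follows from $\mathbb EU=-\sum_t\mathbb Em_t\le0$. For the second, $e^z\le1+2z$ on $[0,1]$ gives $\mathbb E[e^{z_t-2m_t}\mid\mathcal F_{t-1}]\le1$. Hence $\mathbb Ee^U\le1$, and Markov's inequality finishes the proof. ∎

### B.3. Proof of Theorem 4.3

If $K>N$, the last term of (3) exceeds $2\sqrt W$ and the bound is immediate. Assume $K\le N$, and write $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$.

**Step 1: a pathwise decomposition.** The optimality condition of (1) on accepted tasks gives $\hat V_Tw_T=\sum_{t\in\mathcal A}\tilde X_t^\top\tilde y_t$. With $e=w_T-w^*$, it follows that $\hat V_Te=Z=Z_1+Z_2+Z_3$, where
$$Z_1=-\lambda w^*+\sum_{t\notin\mathcal S}\xi_t,\qquad Z_2=\sum_{t\in\mathcal A\cap\mathcal K}g_t,\qquad Z_3=\sum_{t\in\mathcal A\cap\mathcal K}\tilde G_t(v_t-w^*).$$
The matrix
$$\hat V_T-V=\sum_{t\in\mathcal A\cap\mathcal K}\tilde G_t-\sum_{t\in\mathcal S}G_t$$
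is a difference of two positive semidefinite matrices of norm at most $|\mathcal S|$. Its norm is therefore at most $|\mathcal S|$.

Put $s=|\mathcal S|/N$. From $e=V^{-1}Z-V^{-1}(\hat V_T-V)e$ we get $(1-s)\|e\|\le\|V^{-1}Z\|$. The projected error is at most $\min\{\|e\|,2\sqrt W\}$. If $s<1$, it is thus at most $(1-s)\|e\|+2s\sqrt W$. If $s\ge1$, it is at most $2s\sqrt W$. Since $\|Z_3\|\le2K\sqrt W$, both cases give
$$\|\hat w_T-w^*\|\le\|V^{-1}Z_1\|+\|V^{-1}Z_2\|+\frac{2\sqrt W(K+|\mathcal S|)}N. \tag{12}$$

**Step 2: retained noise.** The indicator $\iota_t=\mathbf 1\{t\notin\mathcal S\}$ is $\mathcal F_t$-measurable. Define
$$h_t=\mathbb E[\iota_t\zeta_t\mid\mathcal F_{t-1}]=-\mathbb E[(1-\iota_t)\zeta_t\mid\mathcal F_{t-1}],$$
and split
$$Z_1=\Big(-\lambda w^*+\sum_tX_t^\top(\iota_t\zeta_t-h_t)\Big)+\sum_tX_t^\top h_t .$$
The vectors $V^{-1}X_t^\top(\iota_t\zeta_t-h_t)$ are martingale differences with second moments at most $\mathbb E\|V^{-1}\xi_t\|^2$. By (6), $V^{-1}$ times the bracket has second moment at most $\sigma^2\operatorname{tr}V^{-1}+MT/N^2$.

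For every unit vector $u$, conditional Cauchy–Schwarz and (7) give $(u^\top h_t)^2\le\nu\,\mathbb P(t\in\mathcal S\mid\mathcal F_{t-1})$. The same bound therefore holds for $\|h_t\|^2$. The block matrix $V^{-1}[X_1^\top\ \cdots\ X_T^\top]$ has squared norm $\|V^{-1}(\sum_tG_t)V^{-1}\|\le1/N$. By Lemma 4.2,
$$\mathbb E\Big\|V^{-1}\sum_tX_t^\top h_t\Big\|^2\le\frac1N\sum_t\mathbb E\|h_t\|^2\le\frac{\nu\,\mathbb E|\mathcal S|}N\le\frac{\nu D}N .$$
Hence $\|V^{-1}Z_1\|_{L^2}$ is at most the sum of the first two terms of (3).

**Step 3: accepted poison.** We have $A_T\preceq V+(\tau+K)I$. For every unit vector $u$, Cauchy–Schwarz and Lemma 4.1 give
$$(u^\top V^{-1}Z_2)^2\le K\sum_{t\in\mathcal A}(u^\top V^{-1}g_t)^2\le4\nu K\|V^{-1}A_TV^{-1}\|\le\frac{4\nu K(2N+\tau)}{N^2}.$$
So $\|V^{-1}Z_2\|$ is at most the third term of (3).

**Step 4: the remainder.** Integrating the tail bound in Lemma 4.2 gives $\mathbb E(|\mathcal S|-D)_+^2\le2$. Thus $(\mathbb E|\mathcal S|^2)^{1/2}\le D+2$. Taking $L^2$ norms in (12) proves (3). Appendix A.2 derives (4) from (3). ∎

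## Appendix C. Proof of Theorem 5.1

Write $\nu=\sigma^2+M$. Every feasible $\Gamma$ has $J(\Gamma)\succeq(N/\nu)I$, so $\Phi_T\le\nu p/N$. By compactness, the maximum defining $\Phi_T$ is attained at some $\Gamma^*$. Set
$$J_*=J(\Gamma^*),\qquad L_t=J_*^{-1}X_t^\top(\sigma^2I+\Gamma_t^*)^{-1}.$$

**Upper bound.** The gradient of $\operatorname{tr}J(\Gamma)^{-1}$ with respect to $\Gamma_t$ at $\Gamma^*$ is $L_t^\top L_t$. The feasible set is a product of convex sets. First-order optimality therefore gives
$$\operatorname{tr}(L_t\Gamma_tL_t^\top)\le\operatorname{tr}(L_t\Gamma_t^*L_t^\top)\quad\text{for every feasible }\Gamma_t .$$
Since $\sum_tL_tX_t=I$, the estimator $\sum_tL_t\tilde y_t$ has error $\sum_tL_t(\varepsilon_t+\eta_t)$. This is a sum of martingale differences, $\varepsilon_t$ and $\eta_t$ are uncorrelated, and $\mathbb E[\eta_t\eta_t^\top]$ is feasible. The risk is thus at most
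$$\sum_t\operatorname{tr}\big(L_t(\sigma^2I+\Gamma_t^*)L_t^\top\big)=\operatorname{tr}J_*^{-1}=\Phi_T .$$

**Lower bound.** Take independent $\varepsilon_t\sim\mathcal N(0,\sigma^2I)$ and $\eta_t\sim\mathcal N(0,\Gamma_t^*)$. Let $x_1,\dots,x_p\le\Phi_T$ be the eigenvalues of $J_*^{-1}$. By (5), every learner has worst-case risk at least
$$\sum_{i=1}^p\frac{x_i}{1+\pi^2px_i/W}\ge\frac{\Phi_T}{1+\pi^2p\,\Phi_T/W}.$$

**Convergent Hessians.** Let $u$ be a unit eigenvector of $G$ with eigenvalue $\gamma=\lambda_{\min}(G)$. Choose $\Gamma_t=MX_tuu^\top X_t^\top/\|X_tu\|^2$, with $\Gamma_t=0$ for the finitely many $t$ where $X_tu=0$. By the Sherman–Morrison formula,
$$\frac{J(\Gamma)}T\longrightarrow\frac1{\sigma^2}\Big(G-\frac{M\gamma}\nu uu^\top\Big).$$
The inverse of this limit has trace $\sigma^2\operatorname{tr}G^{-1}+M/\gamma$. Since $\Phi_T\to0$, the lower bound above yields
$$\liminf_{T\to\infty}T\,\mathfrak R(\mathsf{Ns}(T,M))\ge\sigma^2\operatorname{tr}G^{-1}+\frac M\gamma .$$
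Conversely, $V/T\to G$. By (6), $T$ times the worst-case risk of EWC is at most
$$T\sigma^2\operatorname{tr}V^{-1}+TM\sum_{t=1}^T\|V^{-1}G_tV^{-1}\|\longrightarrow\sigma^2\operatorname{tr}G^{-1}+\frac M\gamma. \qquad ∎$$
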